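# Optimal Stopping with Few Time Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree policy for a finite-horizon stopping problem learns about the deadline only through its splits on time. We determine what fraction of the optimal reward $k-1$ such splits guarantee when the system is a time-homogeneous Markov chain observed for $T$ periods. With no time split, the fraction is exactly $\frac1T(1-\frac1T)^{T-1}$. For $2\le k\le T$ it is $\Theta(\log k/\log T)$, and with $T^\alpha$ splits it converges to $1/\lceil1/\alpha\rceil$. The horizon disappears when the optimal value has bounded sensitivity to the deadline: the worst-case relative loss is then $\Theta(\log k/(k\log\log k))$. For a chain in steady state the loss is $\Theta(1/k)$, and the guarantee with no time split is exactly $T/(2T-1)$. None of these bounds depends on the state space. Under a Lipschitz condition, we also obtain near-optimal trees whose depth is independent of the horizon.

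## 1. Introduction

In an optimal stopping problem, a decision maker watches a random system and chooses one period, no later than a deadline, in which to collect a state-dependent reward. Often neither the dynamics nor the reward function changes over time. The optimal policy still changes, because waiting is worth less as the deadline approaches, and it may use a different stopping region in every period.

Ciocan and Mišić (2022) proposed representing stopping policies as small binary trees, with time supplied as one more variable on which to split. In their experiments this variable matters greatly but is seldom used. In one option pricing instance, allowing time splits raises the reward from 39.13 to 45.40, which is within 1.5% of an upper bound on the optimum. Yet the trees they display for this 54-period problem have at most seven splits in total. Their approximation theorems, by contrast, build a separate subtree for every period.

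In this paper, we ask how much of the optimal reward a tree can retain with a given number of time splits. We leave the splits on the state unrestricted, so that any loss is due to the coarse treatment of time. Our contributions are the following.

1. **Arbitrary instances.** With no time split, the guaranteed fraction of the optimum is exactly $\frac1T(1-\frac1T)^{T-1}$. One split raises it to order $1/\log T$, and $k-1$ splits give order $\log k/\log T$. With $T^\alpha$ splits the guarantee tends to $1/\lceil1/\alpha\rceil$. Thus $\sqrt T$ splits secure half of the optimum, and $T^{0.99}$ splits asymptotically secure no more.

2. **Regular instances.** We bound the loss on any instance in terms of the value of its last few periods. If shortening the horizon reduces the optimal value at most proportionally, the relative loss is $O(\log k/(k\log\log k))$ for every horizon and dimension, and this rate is tight. For such instances we also remove the horizon from the depth bound of Ciocan and Mišić, which addresses a question in their Section 3.6.

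3. **Stationary instances.** If the chain starts from an invariant distribution, one stopping region earns a fraction $T/(2T-1)$ of the optimum, and this fraction is exact. With $k-1$ time splits, the worst-case loss is $\Theta(1/k)$. No mixing assumption is needed.

Section 2 reviews related work and Section 3 defines the problem. Sections 4, 5 and 6 treat the three classes of instances, and Section 7 concludes. All proofs are in the electronic companion.

## 2. Literature review

Our question touches four lines of research.

**Interpretable policies.** Ciocan and Mišić (2022) prove that trees can approximate an optimal policy. On $[0,1]^n$, with $\Lambda$-Lipschitz rewards and continuation values and transition densities bounded by $\lambda$, they achieve error $\epsilon$ at depth $T+n\lceil\log_2(2T\Lambda\lambda\sqrt n/\epsilon)\rceil$. They ask whether the same or other assumptions allow shallower trees. Their model permits time-varying rewards and dynamics. We assume homogeneity, which holds in their simulated option pricing and one-dimensional problems.

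**Prophet inequalities with few thresholds.** For independent rewards, one threshold earns half of the expected maximum (Samuel-Cahn 1984). For i.i.d. rewards, Perez-Salazar et al. (2022) study $k$ thresholds on $k$ time windows. They show that, for long horizons, the competitive ratio is within $O(\log k/k)$ of the best possible ratio, about $0.745$. Kim and Perchet (2026) study discounted i.i.d. rewards. Our policy class is the Markov analogue of that of Perez-Salazar et al. We allow arbitrary Markov dependence and compare with the optimal policy of the same instance.

**Stationary policies in finite-horizon problems.** For Markov decision processes with $S$ states, Li et al. (2021) show that stationary policies retain an $S^{-O(S)}$ fraction of the optimum. Zhang et al. (2022) obtain much better factors for visit counts. Both papers compare with a discounted problem, a device we use in Theorem 6. Chatterjee and Ibsen-Jensen (2012) determine the counter size needed for near-optimal reachability in terms of the number of states. Our bounds are specific to stopping and are uniform over state spaces.

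**Maturity randomization.** Carr (1998) replaces the maturity of an American put by a sum of $k$ exponential phases, so that the exercise region is constant within each phase. Bouchard et al. (2005) prove convergence in general. Their error estimate is governed by the fluctuation of the random maturity, which has order $T/\sqrt k$. We borrow the idea of an artificial random deadline. Our deadlines fluctuate on the scale $T/k$, and we round the resulting time-dependent regions.

## 3. Problem definition

### 3.1. Optimal stopping model

The state $x(1),x(2),\dots$ is a time-homogeneous Markov chain on a Borel set $\mathcal X\subseteq\mathbb R^n$, with kernel $P$, initial law $\mu$ and natural filtration $(\mathcal F_t)$. The reward $g:\mathcal X\to[0,G]$ is measurable, and $\beta\in(0,1]$ is the discount factor. Stopping in period $t\in[T]=\{1,\dots,T\}$ earns $Y_t=\beta^{t-1}g(x(t))$, and never stopping earns zero. We assume $T\ge2$ and write $\mu f=\int f\,d\mu$.

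Let $Q=\beta P$. Set $V_r=0$ for $r\le0$, and for $r\ge1$ define
$$V_r=\max\{g,QV_{r-1}\},\qquad S_r=\{x:V_r(x)=g(x)\}.$$
The optimal value with $r$ periods is $v(r)=\mu V_r$. The *time-to-go* in period $t$ is $T-t+1$.

We use the following standard facts. The functions $V_r$ increase with $r$, so $\mathcal X=S_1\supseteq S_2\supseteq\cdots$. For horizon $N$, the time $\tau_N=\min\{t:x(t)\in S_{N-t+1}\}$ is optimal. The process $\beta^{t-1}V_{N-t+1}(x(t))$ is a supermartingale, and it is a martingale up to $\tau_N$.

### 3.2. Tree policies and windows

A tree policy is a finite binary tree whose leaves are labeled **stop** or **go** and whose splits have the form $x_i\le c$ or $t\le c$. Splits of the second form are *time splits*.

A *$k$-window policy* divides $[T]$ into at most $k$ intervals and uses one Borel stopping region on each. Let $J_k$ be the supremum of the expected rewards of such policies. Both the intervals and the regions may depend on the instance.

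**Lemma 1.** *$J_k$ equals the supremum of the expected rewards of tree policies with at most $k-1$ time splits.*

### 3.3. Classes of instances

An instance is *$\theta$-regular*, where $\theta\ge1$, if
$$v(T-s)\ge(1-\theta s/T)\,v(T)\qquad\text{for all }s\in[T].$$
For an option, $\theta$ bounds the elasticity of the price with respect to a reduction in maturity. An instance is *stationary* if $\mu P=\mu$.

**Lemma 2.** *For a stationary instance, $v$ is concave on $\{0,1,2,\dots\}$. In particular, the instance is $1$-regular.*

Let $\rho(T,k)$ be the infimum of $J_k/v(T)$ over all instances with $v(T)>0$. Let $\rho_{\rm st}(T,k)$ be the infimum over the stationary ones.

## 4. Arbitrary instances

We begin with trees that ignore time.

**Theorem 1.** $\rho(T,1)=\frac1T\left(1-\frac1T\right)^{T-1}$.

The guarantee comes from labeling small cells of the state space at random, as Aouad et al. (2018) do with products in assortment optimization. The matching instance shows that the Markov property permits nothing better. Once a time split is allowed, the situation changes sharply.

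**Theorem 2.** *For $2\le k\le T$ and every integer $K\ge2$,*
$$\frac1{\lceil\log_k(T+1)\rceil}\ \le\ \rho(T,k)\ \le\ \frac{1+(k-1)/(K-1)}{1+\lfloor\log_K((T+1)/2)\rfloor}.$$

**Corollary 1.**

*(a) For $2\le k\le T$, the lower bound in Theorem 2 is tight within a factor of $3$.*

*(b) If $k\to\infty$ and $\log k/\log T\to0$, then $\rho(T,k)=(1+o(1))\log k/\log T$.*

*(c) For every $\alpha\in(0,1)$, $\ \lim_{T\to\infty}\rho(T,\lfloor T^\alpha\rfloor+1)=1/\lceil1/\alpha\rceil$.*

The logarithm arises as follows. Rounding the time-to-go down to a multiple of $\ell$ endangers only rewards collected in the last $\ell$ periods. Hence $k$ windows can secure everything collected with time-to-go between $\ell$ and $k\ell$, and about $\log_kT$ such bands cover the horizon. In the hard instance, securing one band forfeits nearly all the others.

## 5. Regular instances

### 5.1. Loss and sensitivity to the deadline

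The next result shows that a large loss is possible only when the last few periods account for much of the value.

**Theorem 3.** *Let $h=\lceil T/k\rceil-1$. For every instance and every integer $L\ge2$,*
$$v(T)-J_k\le2\,[v(T)-v(T-2Lh)]+2L^{-L}v(T).$$

For a $\theta$-regular instance, take the least $L\ge2$ with $L^L\ge k$. Since $h<T/k$, we obtain
$$1-\frac{J_k}{v(T)}\le\frac{4\theta L+2}{k}=O\!\left(\frac{\theta\log k}{k\log\log k}\right).\tag{1}$$

Rounding the optimal policy directly has a weakness. The rounded policy may decline a good reward because a slightly better one appears reachable, and later accept a poor reward because it no longer does. Our proof first replaces the deadline by an exponential ramp, and then rounds the policy that is optimal for the ramp. The resulting rate cannot be improved.

**Theorem 4.** *Let $k\ge16$ and $T\ge400k$, and let $m$ be the largest integer with $m^{m+2}\le k$. Some $1$-regular instance satisfies*
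$$1-\frac{J_k}{v(T)}\ge\frac{m}{4800\,k}.$$

Since $m\sim\ln k/\ln\ln k$, this matches (1) up to a constant factor for fixed $\theta$.

### 5.2. Horizon-free depth

Regularity also lets us bound the depth of the whole tree.

**Theorem 5.** *Consider a $\theta$-regular instance on $\mathcal X=[0,1]^n$ in which $g$ and $PV_r$, $r<T$, are $\Lambda$-Lipschitz in the Euclidean norm. For every $\epsilon\in(0,G]$, there is a tree policy with reward at least $v(T)-\epsilon$ and depth at most*
$$\left\lceil\log_2\frac{9\theta G^2}{\epsilon^2}\right\rceil+n\left\lceil\log_2\left(1+\frac{6\Lambda\sqrt n}{\epsilon}\right)\right\rceil.$$

Compared with the bound of Ciocan and Mišić, this one assumes homogeneity and regularity. In return, it needs no transition density, and neither the depth nor the number of leaves grows with $T$.

## 6. Stationary instances

In steady state, ignoring time costs less than half of the optimum.

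**Theorem 6.** $\rho_{\rm st}(T,1)=T/(2T-1)$.

The guarantee is achieved by the optimal region of the infinite-horizon problem with discount factor $\beta(1-1/T)$. The matching example is an i.i.d. two-point instance of the kind familiar from threshold prophet inequalities. No stationary Markov dependence is worse than that example.

**Theorem 7.** *For all $T$ and $k$, $\ 1-\rho_{\rm st}(T,k)\le1320/k$. If $T\ge2k$, then $1-\rho_{\rm st}(T,k)\ge3/(40k)$.*

We have not optimized the constants. By Theorem 4, the upper bound cannot follow from regularity alone. Its proof uses a random deadline that is revealed in stages, with windows that shrink as the deadline approaches. Stationarity ensures that an unexpectedly early deadline costs little when it is announced well in advance.

## 7. Conclusion

We have determined the worst-case value of time splits for three nested classes of stopping problems. In general, a fixed fraction of the optimum requires polynomially many splits in $T$. For regular instances, the number needed for a given accuracy depends on neither the horizon nor the dimension. This is consistent with the small trees reported by Ciocan and Mišić, although our bounds are too conservative to predict their numerical gaps.

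Our constructions use the transition kernel, and they do not show that a greedy algorithm finds such trees from trajectories. That question remains open, as does the sharp constant in Theorem 7.

---

# Electronic companion for "Optimal Stopping with Few Time Splits"

All hard instances below have $\beta=1$ and finitely many states, which can be embedded in $\mathbb R$. Since only ratios matter, we describe their initial laws by unnormalized weights. A *track* is a finite row of positions along which the state advances by one position per period. It ends in an absorbing state with zero reward.

## EC.1. Proofs for Section 3

**Proof of Lemma 1.** The time splits of a tree divide $[T]$ into at most $k$ intervals, and the tree's stopping region is constant on each.

Conversely, fix a $k$-window policy. The sets representable by trees on the state form an algebra that generates the Borel sets. Each stopping region can therefore be approximated by such a set in the finite measure $\sum_{t\le T}\Pr[x(t)\in\cdot\,]$. Attach the approximating trees below at most $k-1$ time splits. The two policies then stop at different times with arbitrarily small probability, and rewards are bounded. ∎

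**Proof of Lemma 2.** For $r\ge1$, the recursion gives $V_{r+1}-V_r\le Q(V_r-V_{r-1})$. Integrating and using $\mu Q=\beta\mu$ gives concavity. Since $v(0)=0$, it follows that $v(r)\ge(r/T)v(T)$ for $0\le r\le T$. ∎

## EC.2. Proofs for Section 4

### EC.2.1. Proof of Theorem 1

*Guarantee.* Take refining finite Borel partitions of $\mathcal X$ that separate points. Given one partition, put each cell in the stopping region independently with probability $1/T$.

Let $s$ be the first period with $x(s)=x(\tau_T)$, so that $Y_s\ge Y_{\tau_T}$. Let $E$ be the event that no earlier state lies in the cell of $x(s)$. On a trajectory in $E$, the random region is first entered at $s$ with probability at least $\frac1T(1-\frac1T)^{T-1}$. Hence
$$J_1\ge\tfrac1T(1-\tfrac1T)^{T-1}\,\mathbb E[Y_{\tau_T};E].$$
As the partitions refine, $\Pr[E]\to1$.

*Hard instance.* Fix $a\in(0,1)$, let $Z=\ln\frac1{1-a}$, and let $\nu(j)=a^j/(jZ)$ for $j\ge1$. This is a probability distribution. Fix $M>1$ and an integer $N$.

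State $y\in[N]$ has reward $M^y$ and initial weight $M^{-y}$. It moves to $y+j\le N$ with probability $\nu(j)M^{1-j}$. The remaining probability goes to an absorbing state with zero reward. The weight of a path $y_1<\dots<y_t$ times its final reward is then
$$M^{t-1}\prod_{i<t}\nu(y_{i+1}-y_i).$$

Divide all values by $NM^{T-1}$. Any policy collects at most $T/M$ before period $T$. Always stopping at $T$ earns the probability that a walk with step law $\nu$, started uniformly on $[N]$, remains in $[N]$ for $T-1$ steps. This tends to $1$ as $N\to\infty$.

Now fix one stopping region, with complement $B$ in $[N]$. Its reward in period $T$ is at most $f_{T-1}-f_T$, where $f_t$ is the probability that the first $t$ positions of the same walk, taken modulo $N$, lie in $B$. Let $C$ be the transition operator of this cyclic walk and let $\Pi$ be multiplication by the indicator of $B$. In $L^2$ of the uniform distribution, $f_t=\langle1,(\Pi C)^t1\rangle$.

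The Fourier basis diagonalizes $C$, with eigenvalues $-\log(1-ae^{\mathrm i\varphi})/Z$. Their imaginary parts have modulus at most $\pi/(2Z)$, and their real parts lie in $[-(\ln2)/Z,1]$. Replace each eigenvalue by the positive part of its real part. This gives a self-adjoint operator $C_0$ with
$$0\preceq C_0\preceq I,\qquad C_01=1,\qquad\|C-C_0\|\le2/Z.$$
Let $H=C_0^{1/2}\Pi C_0^{1/2}$. Then $0\preceq H\preceq I$ and $\langle1,(\Pi C_0)^t1\rangle=\langle1,H^t1\rangle$. Replacing $C$ by $C_0$ changes $f_t$ by at most $2t/Z$. Therefore
$$f_{T-1}-f_T\le\langle1,H^{T-1}(I-H)1\rangle+\frac{4T}Z\le\max_{0\le p\le1}p^{T-1}(1-p)+\frac{4T}Z.$$
The maximum equals $\frac1T(1-\frac1T)^{T-1}$. Let $M,N\to\infty$ and then $a\to1$. ∎

### EC.2.2. Proof of Theorem 2

*Guarantee.* Write $\tau=\tau_T$. The bands $[\ell,k\ell)$, with $\ell=k^i$ and $0\le i<\lceil\log_k(T+1)\rceil$, cover $[T]$. It therefore suffices to show, for each band, that
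$$J_k\ge\mathbb E[Y_\tau;E],\qquad E=\{\ell\le T-\tau+1<k\ell\}.$$

Consider the following policy. At time-to-go $r\ge k\ell$ it never stops. For $j\ell\le r<(j+1)\ell$, with $j\in[k-1]$, it uses $S_{j\ell}$. For $r<\ell$ it continues to use $S_\ell$. This policy has at most $k$ windows. Let $\sigma$ be its stopping time.

The regions $S_r$ are nested, so on $E$ we have $\sigma\le\tau$, and the time-to-go at $\sigma$ lies in the band. Let $t$ be a period with time-to-go $r\in[j\ell,(j+1)\ell)$, where $j\in[k-1]$. The interval $[t,T-\ell+1]$ contains $r-\ell+1\le j\ell$ periods. Thus, on $\{\sigma=t\}$,
$$Y_t=\beta^{t-1}V_{j\ell}(x(t))\ge\mathbb E\big[Y_\tau\,\mathbb I\{t\le\tau\le T-\ell+1\}\mid\mathcal F_t\big].$$
Taking expectations on $\{\sigma=t\}$ and summing over the band proves the claim.

*Hard instance.* Let $m=1+\lfloor\log_K((T+1)/2)\rfloor$, so that $2K^{m-1}-1\le T$. Fix $\eta\in(0,1)$. We build a separate track for each $d\in[K-1]^{m-1}$. Put $r_j=2d_jK^{m-1-j}$ for $j<m$, and $r_m=1$. Then
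$$r_{j+1}+\dots+r_m\le2K^{m-1-j}-1\qquad(0\le j<m).\tag{EC.1}$$

Place prize $j\in[m]$, with reward $\eta^{-j}$, at position $y_j$, where $y_1=T$ and $y_{j+1}=y_j+r_j$. Other positions have zero reward. Path $j$ starts at position $y_j+r_j-T$ and has weight $\eta^j$. It meets prize $i\le j$ with time-to-go $r_i+\dots+r_j\le T$, and it reaches no later prize by period $T$.

Say that path $j$ *succeeds* if the policy stops it at prize $j$. A path contributes $1$ if it succeeds and at most $\eta$ otherwise. The optimal value is $m$ per track.

Suppose that paths $i<j$ both succeed under a $k$-window policy. At prize $i$, the policy then stops with time-to-go $r_i$ and continues with time-to-go $r_i+\dots+r_j$. By (EC.1), both numbers lie in
$$I(i,d_i)=\big[\,2d_iK^{m-1-i},\ 2(d_i+1)K^{m-1-i}\big).$$
This interval therefore meets more than one window. Call such an interval *divided*. The number of successes on a track is at most one plus the number of $i$ for which $I(i,d_i)$ is divided.

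The intervals $I(i,c)$, over all $i<m$ and $c\in[K-1]$, are pairwise disjoint. Hence at most $k-1$ of them are divided. Each is used by a fraction $1/(K-1)$ of the tracks. The average reward per track is thus at most $1+(k-1)/(K-1)+m\eta$. Let $\eta\to0$. ∎

### EC.2.3. Proof of Corollary 1

For (a), let $m_0=\lceil\log_k(T+1)\rceil\ge2$. Then $k^{m_0-2}\le(T+1)/2$. Taking $K=k$ gives $\rho(T,k)\le\min\{1,2/(m_0-1)\}\le3/m_0$.

For (b) and (c), take $K=\lceil k\ln k\rceil$. The numerator of the upper bound tends to $1$, and $\log K\sim\log k$. This proves (b).

In (c), $\log_K((T+1)/2)$ tends to $1/\alpha$ strictly from below, so the denominator eventually equals $\lceil1/\alpha\rceil$. Also $k^{\lceil1/\alpha\rceil}\ge T+1$, so the lower bound is at least $1/\lceil1/\alpha\rceil$. ∎

## EC.3. Proofs for Section 5

### EC.3.1. Proof of Theorem 3

The result is immediate if $h=0$ or $2Lh\ge T$, so assume neither.

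*The ramp.* For $r\in\mathbb Z$, let $w_r=(1-L^{-r/h})^+$. Put $U_r=0$ for $r\le0$ and $U_r=\max\{w_rg,QU_{r-1}\}$ for $r\ge1$. Equivalently,
$$U_r(x)=\sup_\tau\mathbb E[w_{r-\tau+1}Y_\tau\mid x(1)=x].$$
In particular, $U_r$ increases with $r$. Write $u(r)=\mu U_r$.

We have $(L+1)w_r\le w_{r-h}+Lw_{r+h}$, because equality holds before positive parts are taken. Taking suprema gives
$$U_{r-h}\ge(L+1)U_r-LU_{r+h}.\tag{EC.2}$$

*Rounding.* Fix $N\in[T]$ and divide $[N]$ into at most $k$ windows of at most $h+1$ periods. On window $I$, use the region
$$\bigcup_{s\in I}\{U_{N-s+1}=w_{N-s+1}\,g\}.$$
Extend the last window to period $T$. The stopping time $\sigma$ is at most $N$, because $U_1=w_1g$.

For $t<\sigma$ we have $U_{N-t+1}=QU_{N-t}$ at $x(t)$. Hence $\beta^{t-1}U_{N-t+1}(x(t))$ is a martingale up to $\sigma$. The process $\beta^{t-1}U_{N+h-t+1}(x(t))$ is a supermartingale.

Let $r=N-\sigma+1$. At $x(\sigma)$, some $r'\ge r-h$ satisfies $g\ge w_{r'}g=U_{r'}\ge U_{r-h}$. By (EC.2) and optional stopping,
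$$J_k\ge u(N)-L\,[u(N+h)-u(N)].\tag{EC.3}$$

*Choice of $N$.* Let $\Delta=v(T)-(1-L^{-L})v(T-2Lh)$. We have $u(T)\le v(T)$, and using $\tau_{T-2Lh}$ shows that $u(T-Lh)\ge v(T)-\Delta$. Hence one of the $L$ values $N=T-h,\dots,T-Lh$ satisfies $u(N+h)-u(N)\le\Delta/L$. This value also satisfies $u(N)\ge v(T)-\Delta$. Now (EC.3) gives $J_k\ge v(T)-2\Delta$, which implies the theorem. ∎

### EC.3.2. Proof of Theorem 4

*Instance.* Note that $m\ge2$. Put
$$R=m\lfloor T/(400k)\rfloor,\qquad b=\lceil T/(4m)\rceil,\qquad D_j=m^{j-m-1}\quad(j\in[m+1]).$$
Then $m\le R\le b$ and $2R+mb\le T/2$. A *configuration* is an integer vector $(y_1,\dots,y_m)$ with
$$2R+(j-1)b<y_j\le2R+jb.$$
The instance has one disjoint component for each configuration, built as follows.

- A main track has positions $1,\dots,T+R$. Position $y_j$, called *exit* $j$, has reward $1-D_j$. Position $T+1$ has reward $1$. The other positions have zero reward.
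- For each $j\in[m]$, a side track with zero rewards has positions $1,\dots,y_j-1$ and leads into exit $j$.
- For $j\in[m]$ and $0\le u\le R$, path $(j,u)$ starts at position $1+u$ of side track $j$, with weight $\omega_{j,u}/D_j$. Here $\omega_{j,0}=2R$. For $u\ge1$, we set $\omega_{1,u}=m$ and $\omega_{j,u}=1$ for $j\ge2$.
- An isolated absorbing state has reward $1$ and initial weight $2mT$.

Path $(j,u)$ meets exit $i\ge j$ in period $y_i-u$. It reaches position $T+1$ within the horizon exactly when $u\ge1$. Its optimal reward is therefore $1$ if $u\ge1$, and $1-D_j$ if $u=0$.

*Regularity.* We measure values per configuration. The paths have total weight at most
$$(m+2)R\sum_{j=1}^m m^{m+1-j}\le4m^{m+1}R\le T.$$
Thus $2mT\le v(T)\le3mT$.

Shortening the horizon by $s\le T/2$ affects only the paths with $1\le u\le s$. Each can stop at its first exit, at a weighted loss of $\omega_{j,u}$. The total loss is at most $2ms\le(s/T)v(T)$. For $T/2<s<T$, we have $v(T-s)\ge2mT\ge v(T)/2$. The case $s=T$ is trivial, so the instance is $1$-regular.

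*Configurations with small loss.* Fix a $k$-window policy. Call $t$ a *cut* if periods $t$ and $t+1$ lie in different windows. For a given configuration, let $A_j$ be the set of $u\in\{0,\dots,R\}$ for which the policy prescribes **stop** at exit $j$ in period $y_j-u$. Let $B_j=\bigcup_{i\ge j}A_i$. The weighted losses are nonnegative and satisfy the following bounds.

- If $0\notin A_j$, path $(j,0)$ loses at least $2R(D_{j+1}-D_j)/D_j\ge mR$.
- If $u\ge1$ and $u\in B_1$, path $(1,u)$ loses at least $m$.
- If $u\ge1$ and $u\in B_j\setminus A_j$, path $(j,u)$ loses at least $D_{j+1}/D_j=m$.

Call a configuration *good* if its total loss is less than $mR$, and consider a good one. By the first bound, $0\in A_j$ for every $j$.

Let $c_j$ be the least nonnegative integer outside $B_j$. The sets $B_j$ are nested, so with the second bound we get $R\ge c_1\ge\dots\ge c_m\ge1$.

Let $a_j-1$ be the largest element of $A_j$ below $c_j$. Then $1\le a_j\le c_j$ and $a_j\notin A_j$, so $y_j-a_j$ is a cut. Moreover, $\{a_j,\dots,c_j-1\}\subseteq B_j\setminus A_j$. The third bound gives $\sum_j(c_j-a_j)\le R$. It follows that
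$$a_1+\sum_{j<m}|a_{j+1}-a_j|\le R+(c_1-c_m)+2\sum_j(c_j-a_j)\le4R.\tag{EC.4}$$

*Counting.* The number of vectors $a\in[R]^m$ for which the left side of (EC.4) is at most $4R$ is at most
$$2^m\binom{4R+m}{m}\le\left(\frac{10eR}{m}\right)^m.$$
Fix one such vector and draw the configuration uniformly, so that the $y_j$ are independent. Let $k_j$ be the number of cuts in $(R+(j-1)b,\,2R+jb]$. Since $R\le b$, each cut is counted at most twice, and $\sum_jk_j\le2k$. By the inequality of arithmetic and geometric means, the probability that every $y_j-a_j$ is a cut is at most
$$\prod_j\frac{k_j}{b}\le\left(\frac{2k}{mb}\right)^m\le\left(\frac{8k}T\right)^m.$$
A union bound shows that at most a fraction $(e/5)^m<1/2$ of the configurations are good. The average loss is therefore at least $mR/2$, and the relative loss is at least $R/(6T)\ge m/(4800k)$. ∎

### EC.3.3. Proof of Theorem 5

Let $\delta=\epsilon/3$, and let $k$ be the least power of two with $k\ge\theta G^2/\delta^2$. Put $h=\lceil T/k\rceil-1$. By regularity, $\eta:=v(T)-v(T-h)\le\theta G/k$.

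Use balanced time splits to form at most $k$ windows of at most $h+1$ periods. Below them, bisect each coordinate $\lceil\log_2(1+2\Lambda\sqrt n/\delta)\rceil$ times. This tree has the stated depth. Each $V_r-g$ with $r\in[T]$ is $2\Lambda$-Lipschitz, so it varies by at most $\delta$ on a cell.

In a window whose least time-to-go is $r'$, label a cell **stop** if it meets $\{V_{r'}-g\le\delta\}$, and **go** otherwise. The region $A$ used at time-to-go $r$ then satisfies
$$\{V_r-g\le\delta\}\subseteq A\subseteq\{V_{r-h}-g\le2\delta\}.$$
In particular, the stopping time $\sigma$ is at most $\tau_T$. The loss therefore equals $\mathbb E[F]$, where $F=\beta^{\sigma-1}(V_{T-\sigma+1}-g)(x(\sigma))$.

Let $\tau'=\tau_{T-h}$. The nonnegative process
$$\Delta_t=\beta^{t-1}(V_{T-t+1}-V_{T-h-t+1})(x(t))$$
is a martingale up to $\sigma\wedge\tau'$, with mean $\eta$.

If $\sigma\le\tau'$, the second inclusion gives $F\le\Delta_\sigma+2\delta$. If $\tau'<\sigma$, the first inclusion gives $\Delta_{\tau'}>\beta^{\tau'-1}\delta$, and so $F\le(G/\delta)\Delta_{\tau'}$. Since $\delta\le G$, we conclude that $\mathbb E[F]\le2\delta+G\eta/\delta\le\epsilon$. ∎

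## EC.4. Proofs and additional lemmas for Section 6

### EC.4.1. Proof of Theorem 6

Let $\gamma=1-1/T$, let $W$ be the bounded solution of $W=\max\{g,\gamma QW\}$, and let $A=\{W=g\}$. Since $QW\le W+QW/T$, induction on $r$ gives
$$V_r\le W+\frac1T\sum_{j=1}^{r-1}Q^jW.$$
By stationarity, $v(T)\le\frac{2T-1}{T}\,\mu W$.

Let $\sigma$ be the first entrance time of $A$, and put $p_t=\mathbb E[Y_t;\sigma=t]$. This time is optimal for the infinite-horizon problem with discount factor $\gamma\beta$. Hence $\mu W=\sum_{t\ge1}\gamma^{t-1}p_t$.

Dropping the condition $x(1)\notin A$ from the event $\{\sigma=t+1\}$ and using stationarity shows that $p_{t+1}\le p_t$. The weights $\gamma^{t-1}$ lie in $[0,1]$ and sum to $T$. Therefore $\mu W\le\sum_{t\le T}p_t\le J_1$, which proves the guarantee.

For tightness, take i.i.d. states whose reward is $1/\eta$ with probability $\eta$ and $T-1$ otherwise. Each of the four stopping regions earns at most $T$. Waiting for the high reward, and accepting any reward in period $T$, earns $2T-1$ in the limit $\eta\to0$. ∎

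### EC.4.2. Proof of the lower bound on the loss in Theorem 7

For each $d\in[T-1]$, take a deterministic cycle of $2T$ states, with reward $1$ at position $0$, reward $2$ at position $d$, and zero reward elsewhere. Give every state initial weight $1$. This measure is invariant. The optimal value on cycle $d$ is $2T+d$, for a total of at most $5T^2/2$.

For each $r\in[T]$, exactly one starting position on cycle $d$ meets position $0$ with time-to-go $r$, and it meets no reward earlier. The correct action is **stop** if $r\le d$ and **go** if $r>d$. Each wrong action loses at least $1$.

Summed over $d$, a window of length $\ell$ therefore loses at least
$$\sum_{i=1}^{\ell-1}\min\{i,\ell-i\}\ge\frac{\ell^2-1}4.$$
By the Cauchy–Schwarz inequality, the total loss is at least $(T^2/k-k)/4\ge3T^2/(16k)$. Dividing by $5T^2/2$ gives $3/(40k)$. ∎

### EC.4.3. Proof of the upper bound on the loss in Theorem 7

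We may assume $k\ge12$. Let $m$ be the largest integer with $6\cdot2^m\le k$, and put $\varepsilon=2^{-m}<12/k$. We construct a random clock and show that its randomness costs little (Lemma EC.1). We then round its optimal policy (Lemma EC.2) and fix one realization.

*Divisibility.* We may replace $T$ by any multiple $DT$. To see this, use states $(x,j)$ with $0\le j<D$. For $j\ge1$, the chain moves to $(x,j-1)$. From $(x,0)$, it moves to $(x',D-1)$ with $x'\sim P(x,\cdot)$. The reward is $g(x)\mathbb I\{j=0\}$ and the discount factor is $\beta^{1/D}$. The initial law is the product of $\mu$ and the uniform law, which is invariant.

Let $\kappa=D^{-1}\sum_{j<D}\beta^{j/D}$. The new instance has optimal value $\kappa v(T)$ at horizon $DT$. Deleting zero-reward states from its stopping regions cannot hurt. After this deletion, a $k$-window policy induces a $k$-window policy for the original instance, given the initial $j$. It thus earns at most $\kappa J_k$, so any guarantee for the new instance transfers to the original one.

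We may consequently assume that
$$T=N+12h,\qquad N=2^mh,\qquad\text{where }2^m\text{ divides }h.$$

*The clock.* Set $\ell_i=4^{-i}N$ for $0\le i<m$, and $\ell_m=0$. For $i\in[m]$, set
$$h_i=2^{-i}h,\qquad b_i=\ell_{i-1}-\ell_i,\qquad c_i=b_i+2ih_i.$$
Then $\sum_ib_i=N$, and $b_i/h_i$ is an integer no larger than $2^{m-i+2}$.

The clock runs through $m$ phases and then expires. The phase lengths $\Theta_1,\dots,\Theta_m$ are independent of each other and of the chain, with
$$\Pr[\Theta_i=t]\propto2^{-|t-c_i|/h_i}\qquad(t\ge1).$$
Let $\Gamma=\sum_i\Theta_i$. For integers $u\ge0$, both $\Pr[\Theta_i\le c_i-u]$ and $\Pr[\Theta_i\ge c_i+u]$ are at most $2^{-u/h_i}$. Also $\sum_{u\ge1}2^{-u/h_i}\le2h_i$. Hence
$$\Pr[\Theta_i<b_i]\le4^{-i},\qquad\mathbb E(b_i-\Theta_i)^+\le2\cdot4^{-i}h_i,\tag{EC.5}$$
$$\mathbb E(\Gamma-N)^+\le\sum_i(2i+2)h_i\le6h.\tag{EC.6}$$
Lemma 2 and monotonicity give $v(r)\le v(N)\big(1+(r-N)^+/N\big)$. Thus
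$$\mathbb E\,v(\max\{\Gamma,N\})\le(1+6\varepsilon)v(N),\qquad\mathbb E\,v(\Gamma+h)\le(1+7\varepsilon)v(N).\tag{EC.7}$$

In period $t\le\Gamma$, the clock state is $z_t=(i,a)$, where $i$ is the phase and $a$ is the number of earlier periods in that phase. Consider the auxiliary problem in which one observes the Markov chain $(x(t),z_t)$ and earns nothing after expiry. Let $W_z(x)$ be its optimal value from $(x,z)$, with $W=0$ after expiry.

**Lemma EC.1.** $\mu W_{(1,0)}\ge(1-3\varepsilon)v(N)$.

*Proof.* Let $r_t=\ell_i+(b_i-a)^+$ when $z_t=(i,a)$, and let $r_t=0$ after expiry. Then $r_1=N$. Stop at the first $t\le\Gamma$ with $x(t)\in S_{r_t}$. Since $S_1=\mathcal X$, this rule stops or expires by the time $r_t$ reaches zero.

Condition on the phase lengths and let $M_t=\beta^{t-1}V_{r_t}(x(t))$. At stopping or expiry, $M_t$ equals the reward. If the rule continues in period $t$, then
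$$M_t=\beta^t\,\mathbb E[V_{r_t-1}(x(t+1))\mid\mathcal F_t].$$
Since $x(t+1)$ has law $\mu$, the expected decrease of the stopped process in this step is at most $\mu(V_{r_t-1}-V_{r_{t+1}})^+$.

Within a phase, $r_{t+1}\ge r_t-1$, so this bound is zero. In the last period of phase $i$, we have $r_{t+1}=\ell_i$ and $r_t-1\le\ell_i+u_i$, where $u_i=(b_i-\Theta_i)^+$. The rule therefore earns at least
$$v(N)-\sum_{i=1}^m\mathbb E\,[v(\ell_i+u_i)-v(\ell_i)].$$
For $i<m$, concavity and (EC.5) bound the $i$th term by $\mathbb E[u_i]\,v(N)/\ell_i\le2h_iv(N)/N$. These terms sum to at most $2\varepsilon v(N)$. The last term is at most $4^{-m}v(N)\le\varepsilon v(N)$. ∎

*Blocks.* In phase $i$, group the values $0\le a<c_i$ into consecutive blocks of $h_i$ values. Put all $a\ge c_i$ into one further block. The number of blocks is at most
$$\sum_{i=1}^m(2^{m-i+2}+2i+1)\le2^{m+2}+m^2+2m\le6\cdot2^m\le k.$$
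On each block, use the union of the regions $\{W_z=g\}$ over the clock states $z$ in that block. Let $J(\Theta)$ be the expected reward of this rule in the auxiliary problem, conditional on $\Theta=(\Theta_1,\dots,\Theta_m)$.

**Lemma EC.2.** $\mathbb E\,J(\Theta)\ge5\,\mu W_{(1,0)}-4\,\mathbb E\,v(\Gamma+h)$.

*Proof.* For a clock started at $z=(i,a)$, let $\xi$ list the remaining length of the current phase and the lengths of the later phases. Its first coordinate has the law of $\Theta_i-a$ given $\Theta_i>a$. Write $|\xi|$ for the sum of its coordinates, and define
$$\overline V_z=\mathbb E_z\,V_{|\xi|+h},$$
with $\overline V=0$ after expiry.

Two states $z=(i,a)$ and $z'=(i,a')$ in the same block have the following properties.

1. The probability of each $\xi$ under $z'$ is at most four times its probability under $z$.
2. The variable $|\xi|+h$ under $z'$ stochastically dominates $|\xi|$ under $z$.

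In the unbounded block, both properties hold because the two laws coincide. In any other block, $|a-a'|\le h_i$. The shift from $a$ to $a'$ changes each unnormalized probability, and hence also the normalizing constant, by a factor between $1/2$ and $2$. This gives property 1.

For property 2, first suppose $a'\ge a$. Conditioning on $\Theta_i>a'$ instead of $\Theta_i>a$ makes $\Theta_i$ stochastically larger, and $a'-a\le h$. Now suppose $a'<a$. The law of $\Theta_i$ is log-concave and so has a nondecreasing hazard rate. The remaining length is then stochastically larger under $z'$ even without the added $h$.

Fix $x$. A stopping rule started at $(x,z)$ observes only the chain and the phase changes, so it can also be run from $(x,z')$. Let $p(\xi)$ be its expected reward given $\xi$. Then $p(\xi)\le V_{|\xi|}(x)$, so $V_{|\xi|+h}(x)-p(\xi)$ is nonnegative. Property 1 gives
$$\overline V_{z'}(x)-W_{z'}(x)\le\mathbb E_{z'}[V_{|\xi|+h}(x)-p(\xi)]\le4\,\mathbb E_z[V_{|\xi|+h}(x)-p(\xi)].$$
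Optimizing the rule for $z$ yields $\overline V_{z'}-W_{z'}\le4(\overline V_z-W_z)$. Property 2 gives $\overline V_{z'}\ge\mathbb E_zV_{|\xi|}\ge W_z$. Together, these imply
$$W_{z'}\ge5W_z-4\overline V_z.\tag{EC.8}$$

Let $\sigma$ be the stopping time of the block rule, with $\sigma=\Gamma+1$ if the clock expires first. For $t<\sigma$ we have $W_{z_t}(x(t))>g(x(t))$. By the Bellman equation, $M_t=\beta^{t-1}W_{z_t}(x(t))$ is therefore a martingale up to $\sigma$. Since $V_r\ge QV_{r-1}$, the process $\overline M_t=\beta^{t-1}\overline V_{z_t}(x(t))$ is a supermartingale.

If $\sigma\le\Gamma$, then $g=W_{z'}$ at $x(\sigma)$ for some $z'$ in the block of $z_\sigma$. By (EC.8), the reward is at least $5M_\sigma-4\overline M_\sigma$. At expiry, the reward and both processes are zero. The processes are bounded and $\sigma$ is almost surely finite, so optional stopping proves the lemma. ∎

*Fixing the clock.* Lemmas EC.1 and EC.2, together with (EC.7), give $\mathbb E\,J(\Theta)\ge(1-43\varepsilon)v(N)$. The variable
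$$v(\max\{\Gamma,N\})-J(\Theta)$$
is nonnegative, and by (EC.7) its mean is at most $49\varepsilon v(N)$. By (EC.6) and Markov's inequality, $\Pr[\Gamma\le T]\ge1/2$. Hence some realization satisfies both $\Gamma\le T$ and $J(\Theta)\ge(1-98\varepsilon)v(N)$.

For this realization, the block rule is a deterministic policy with at most $k$ windows on $[\Gamma]$. Extending its last window to period $T$ cannot reduce its reward. Finally, concavity gives $v(T)\le(1+12\varepsilon)v(N)$. Therefore
$$v(T)-J_k\le110\,\varepsilon\,v(T)\le\frac{1320}{k}\,v(T).\qquad∎$$
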